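# Uniform Margin Beats Maximum Margin: Batch Normalization and Benign Overfitting in Deep Convolutional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the implicit bias of batch normalization can decide whether a convolutional network overfits benignly. We consider wide ReLU networks of any fixed depth with global average pooling, trained by gradient descent on $n$ noisily labeled images of $P$ patches each. The patches are drawn independently from class-dependent distributions that need only be distinct and satisfy a volume growth condition and a density ratio bound. With one batch normalization layer before the pooling, the network fits every noisy label and has clean test error $O(\log P/P)+o_n(1)$. Without that layer, the wide network converges to a maximum margin classifier whose error stays above a positive constant for all large $n$ and $P$. The same lower bound holds for least squares interpolation and for every classifier whose margin is within a constant factor of the maximum. The two networks share their backbone and its tangent kernel, so the separation is due to implicit bias alone.

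## 1 Introduction

Networks trained with batch normalization (BN) often generalize better than networks trained without it (Ioffe and Szegedy, 2015). Most explanations rely on a second ingredient, such as large learning rates (Bjorck et al., 2018), mini-batch noise (Balestriero and Baraniuk, 2022) or weight decay (Lyu et al., 2022). They leave open whether normalization improves generalization by itself, through the solution that gradient descent selects.

Cao et al. (2023) identified this solution for a linear convolutional neural network (CNN) with one filter. Without BN, gradient descent finds the *maximum margin* classifier (Soudry et al., 2018). With BN, it finds a classifier with a *patch-wise uniform margin*: every patch of every training image receives the same signed score. They constructed two Gaussian examples in which the uniform margin generalizes better, and remarked that examples favoring the maximum margin can be built as well. Deep nonlinear networks were left open, as was any general reason to prefer the uniform margin. Under label noise it even looks harmful, because it makes the network memorize each wrong label on all $P$ patches.

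We prove that label noise is a setting in which the uniform margin wins, over a nonparametric class of distributions. Let $h(\theta,\cdot)$ be a deep ReLU network that scores a single patch. For an image $\mathbf x=(x^{(1)},\dots,x^{(P)})$ we compare

$$
f(\theta,\mathbf x)=\frac1P\sum_{p=1}^P h(\theta,x^{(p)}),\qquad
g(\theta,\gamma,\mathbf x)=\frac{\gamma\, f(\theta,\mathbf x)}{\sqrt{(nP)^{-1}\sum_{i,p}h(\theta,x_i^{(p)})^2}} .
$$

**Theorem 1.1 (Informal version of Theorems 2.1, 3.2 and 3.3).** Let the patches of the two classes be drawn independently from two distinct regular distributions, and flip each training label with probability $\rho\in(0,1/2)$. Train both networks by small-step gradient descent on the logistic loss from Gaussian initialization. In the limit of large width and long training, both fit all the training labels, and:

1. **(With BN)** The network $g$ reaches a patch-wise uniform margin. Its expected clean test error is at most $C\log P/P+\epsilon_n$, where $\epsilon_n\to0$ does not depend on $P$.
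2. **(Without BN)** The network $f$ reaches the maximum margin. Its expected clean test error is at least a constant $c>0$ for all large $n$ and $P$.

To reverse the pooled score of a mislabeled image, the maximum margin classifier uses patch scores that fluctuate strongly enough to survive pooling. These fluctuations also survive on test images. BN instead pins every training score to $\pm1$. The score of a test patch is then a noisy vote of bounded size with the correct mean, and pooling averages $P$ such votes.

Our contributions are as follows.

- We prove a separation in generalization between a deep CNN with BN and the same CNN without it. It requires no Gaussian data, smooth densities, separated patch distributions or relation between $n$ and $P$. To our knowledge, the examples of Cao et al. (2023) were the only earlier separations derived from the uniform margin.
- We determine the function learned with BN, including its values away from the training patches. The description holds for all large times at a finite width.
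- We give a zero-one lower bound for large margin classifiers that is uniform in the number of patches. In particular, it persists when the input dimension is arbitrarily larger than the sample size.

## 2 Batch Normalization in Deep ReLU CNNs

Patches lie on the unit sphere of $\mathbb R^D$. The score network has $J\ge1$ hidden layers of width $m$:

$$
z^1=W^1x+b^1,\quad \alpha^l=\sqrt{2/m}\,[z^l]_+,\quad z^{l+1}=W^{l+1}\alpha^l+b^{l+1},\quad h(\theta,x)=z^{J+1}\in\mathbb R .
$$

The weights start as independent standard Gaussians and the biases start at zero. All of them are trained. Applied to every patch, $h$ is a convolution with $m$ filters followed by $1\times1$ convolutions.

Let $(\mathbf x_i,y_i)$, $i\in[n]$, be the training set. List its $N=nP$ patches as $x_1,\dots,x_N$, and let $Y_j\in\{\pm1\}$ be the label of the image containing $x_j$. For a function $\phi$ of a patch, write

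$$
\bar\phi(\mathbf x)=\frac1P\sum_p\phi(x^{(p)}),\qquad \|\phi\|_N^2=\frac1N\sum_j\phi(x_j)^2 .
$$

Thus $g=\gamma\bar h/\|h\|_N$. As in the CNN model of Cao et al. (2023), BN divides by the root mean square over images and patches. We run gradient descent with step size $\eta$, starting from $\gamma^{(0)}=0$, on

$$
L(\theta,\gamma)=\frac1n\sum_i\ell\big(y_i\,g(\theta,\gamma,\mathbf x_i)\big),\qquad \ell(z)=\log(1+e^{-z}).
$$

The prediction at step $t$ is the sign of $\bar\phi^{(t)}$, where

$$
\phi^{(t)}=\operatorname{sign}(\gamma^{(t)})\,h(\theta^{(t)},\cdot)\big/\|h(\theta^{(t)},\cdot)\|_N .
$$

If the denominator ever vanishes, we set $\phi^{(t)}=0$ from then on.

We use two known facts. Here $k'\preceq k$ means that $k-k'$ is a positive semidefinite kernel.

**(K1)** As $m\to\infty$, $h(\theta^{(0)},\cdot)$ converges in finite-dimensional distributions to a centered Gaussian process $h_0$ with covariance $k_0$. The inner products $\langle\nabla h(\theta^{(0)},x),\nabla h(\theta^{(0)},x')\rangle$ converge in probability to the tangent kernel $k(x,x')$ (Jacot et al., 2018; Yang, 2019, 2020). The recursions for these kernels (Chen and Xu, 2021, Section 2) give $k_0\preceq k$ and $k_0(x,x)=1$. They also show that $k_0$ is a power series in $\langle x,x'\rangle$ with nonnegative coefficients, infinitely many of them positive.

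**(K2)** On the sphere, $k$ and the Laplace kernel have the same reproducing kernel Hilbert space (RKHS) as a set (Geifman et al., 2020; Chen and Xu, 2021, Theorem 1). By Aronszajn's (1950) inclusion theorem,

$$c\,e^{-\|x-x'\|}\preceq k\preceq C e^{-\|x-x'\|}.$$

Let $\mathcal H$ be the RKHS of $k$, and let $k_x=k(x,\cdot)$. By (K2), $\mathcal H$ is dense in the continuous functions and $\|k_x-k_{x'}\|_{\mathcal H}^2\le C\|x-x'\|$. In particular $h_0$ has a continuous version, which we use.

Let $G=(k(x_j,x_l))_{j,l}$. For $b\in\mathbb R^N$ define the minimum norm interpolant and its squared norm,

$$
Ib=\sum_j(G^{-1}b)_j\,k_{x_j},\qquad Q(b)=b^\top G^{-1}b=\|Ib\|_{\mathcal H}^2 .
$$

For a function $\phi$, $I\phi$ and $Q(\phi)$ refer to its values on the training patches.

### 2.1 The Implicit Bias of Batch Normalization in Deep ReLU CNNs

Define the *uniform margin classifier*

$$
\phi_{\rm unif}=IY+\operatorname{sign}\Big(\sum_jY_jh_0(x_j)\Big)\sqrt{\frac{Q(Y)}{Q(h_0)}}\;(h_0-Ih_0). \tag{2.1}
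$$

The second term comes from the initialization and vanishes on the training patches.

**Theorem 2.1.** Fix a training set with $x_j\ne\pm x_l$ for $j\neq l$.

1. With probability tending to one as $m\to\infty$ and $\eta\to0$, the parameters $\theta^{(t)}$ converge, and as $t\to\infty$,
$$L(\theta^{(t)},\gamma^{(t)})=\Theta(1/t),\qquad \max_j|Y_j\phi^{(t)}(x_j)-1|=\exp(-\Omega(\log^2t)).$$
2. As $\min\{m,1/\eta,\eta t\}\to\infty$, $\phi^{(t)}$ converges to $\phi_{\rm unif}$ in finite-dimensional distributions.

The limits in part 2 can be taken in any order. In particular, time may go to infinity first, at a finite width.

## 3 Uniform Margin and Maximum Margin Under Label Noise

The data are generated as follows. The clean label $\tilde y$ is uniform on $\{\pm1\}$. Given $\tilde y=a$, the $P$ patches are independent with law $\mu_a$. The observed label $y$ is $\tilde y$, flipped independently with probability $\rho<1/2$. Put $\mu=(\mu_++\mu_-)/2$, let $\mathcal X$ be its support, and write $d\mu_\pm=(1\pm\zeta)\,d\mu$.

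**Assumption 3.1.** We have $\Delta:=\int\zeta^2d\mu>0$. There are $d>1$ and $A>1$ such that $|\zeta|\le1-1/A$ and

$$A^{-1}r^d\le\mu(B(x,r))\le Ar^d\qquad\text{for all }x\in\mathcal X,\ 0<r\le2 .$$

For example, $\mu_\pm$ may have any two different densities that are bounded above and away from zero on a compact submanifold of the sphere of dimension $d\ge2$. No single patch determines the label. Whenever this assumption is in force, we restrict $k$ and $\mathcal H$ to $\mathcal X$.

The clean test error is $\operatorname{err}(\phi)=\mathbb P(\tilde y\,\bar\phi(\mathbf x)\le0)$, where the probability is over a fresh image. Hoeffding's inequality gives $\operatorname{err}(\zeta)\le e^{-P\Delta^2/2}$. We therefore call overfitting *benign* if the error tends to zero as $n,P\to\infty$.

### 3.1 Benign Overfitting With Batch Normalization

**Theorem 3.2.** Suppose that Assumption 3.1 holds and $0\le\rho<1/2$. There are $C=C(D,J,A,d)$ and a sequence $\epsilon_n\to0$, not depending on $P$, such that for all $n$ and all $P\ge2$,

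$$
\limsup_{\min\{m,1/\eta,\eta t\}\to\infty}\mathbb E\operatorname{err}(\phi^{(t)})\ \le\ \mathbb E\operatorname{err}(\phi_{\rm unif})\ \le\ \frac{C(\log P)^{1/d}}{(1-2\rho)^2\Delta^2P}+\epsilon_n .
$$

The expectations are over the training set and the initialization.

### 3.2 Harmful Overfitting Without Batch Normalization

Let $\phi_{\max}$ minimize $\|\phi\|_{\mathcal H}$ subject to $y_i\bar\phi(\mathbf x_i)\ge1$ for all $i$. Let the least squares interpolant $\phi_{\rm ls}$ minimize the same norm subject to $\bar\phi(\mathbf x_i)=y_i$ for all $i$.

**Theorem 3.3.** Suppose that Assumption 3.1 holds and $0<\rho<1/2$. For every $\kappa\ge1$ and $\beta>0$ there are $c>0$ and $n_0$ such that the following holds for all $n,P\ge n_0$. With probability at least $1-\beta$, every $\phi\in\mathcal H$ with

$$\min_iy_i\bar\phi(\mathbf x_i)\ge1,\qquad\|\phi\|_{\mathcal H}\le\kappa\|\phi_{\rm ls}\|_{\mathcal H}$$

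satisfies $\mathbb P(\tilde y\,\bar\phi(\mathbf x)<0)\ge c$.

Since $\|\phi_{\max}\|_{\mathcal H}\le\|\phi_{\rm ls}\|_{\mathcal H}$, the theorem covers every classifier whose normalized margin is at least $1/\kappa$ times the maximum. It also covers $\phi_{\rm ls}$, whose margin is uniform across images. The benefit of BN therefore comes from uniformity across *patches*.

**Corollary 3.4.** Under the same assumptions, train $f$ by gradient descent on the logistic loss with a fixed step size $\eta\le1/k(x,x)$. There are $c>0$ and $n_0$ such that for all $n,P\ge n_0$,

$$\liminf_{t\to\infty}\ \liminf_{m\to\infty}\ \mathbb E\operatorname{err}\big(h(\theta^{(t)},\cdot)\big)\ge c .$$

## 4 Overview of the Proof Technique

### 4.1 A Finite Path in Infinite Time

Let $Z$ be a finite set of patches containing the training patches. Call the network *$(R,\delta)$-linear on $Z$* if, for all $x,x'\in Z$ and $\|\theta-\theta^{(0)}\|\le R$,

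$$
\|\nabla h(\theta,x)-\nabla h(\theta^{(0)},x)\|\le\delta,\qquad
|\langle\nabla h(\theta^{(0)},x),\nabla h(\theta^{(0)},x')\rangle-k(x,x')|\le\delta .
$$

Gradients are computed by backpropagation. The first lemma is of a standard type (Allen-Zhu et al., 2019).

**Lemma 4.1.** For fixed $Z,R,\delta$, the network is $(R,\delta)$-linear on $Z$ with probability tending to one as $m\to\infty$.

Without BN, the logistic loss eventually drives $\theta$ out of every ball. With BN, only $\gamma$ needs to diverge. We show that $\theta$ travels a finite distance, using a gradient inequality for the relative excess loss $L/\ell(\gamma)-1$.

**Lemma 4.2.** Let $h_0:Z\to\mathbb R$ satisfy $\sum_jY_jh_0(x_j)\ne0$, and define $\phi_{\rm unif}$ on $Z$ by (2.1). For every $\varepsilon>0$ there are $R,\delta,\eta_0,T>0$ with the following property. Suppose that the network is $(R,\delta)$-linear on $Z$, that $\max_Z|h(\theta^{(0)},\cdot)-h_0|\le\delta$, and that $\eta\le\eta_0$. Then the conclusions of Theorem 2.1(1) hold, and $\max_Z|\phi^{(t)}-\phi_{\rm unif}|\le\varepsilon$ for all $t\ge T/\eta$.

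### 4.2 Each Patch Casts a Weak Vote

Let $r(x)$ be the distance from $x$ to the training patches, and let $\sigma(x)$ be the distance in $\mathcal H$ from $k_x$ to $\operatorname{span}\{k_{x_j}\}$. Let $r_j$ and $\sigma_j$ be the same quantities for $x_j$ relative to the other training patches.

**Lemma 4.3.** For any two or more distinct patches, $\sigma(x)^2\le Cr(x)$ and $G\succeq c\operatorname{diag}(r_j)$. For $b\in\mathbb R^N$, let $e_j$ be the error at $x_j$ of the interpolant of the other entries of $b$. Then

$$
\sum_j e_j^2/\sigma_j^2\le C\,Q(b),\qquad Q(b)\le C\sum_jb_j^2/r_j . \tag{4.1}
$$

Call the labels *typical* if each of the four values of $(\tilde y_i,y_i)$ has empirical frequency within $n^{-1/3}$ of its probability. The next two lemmas are conditional on typical labels. Their asymptotic notation refers to $n\to\infty$ and is uniform in $P$ and in those labels. Put $s=(1-2\rho)\Delta$.

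**Lemma 4.4.** For $a\in\{\pm1\}$, $\int\phi_{\rm unif}\,d\mu_a=as+o_{\mathbb P}(1)$.

**Lemma 4.5.** There are an event $\mathcal E$ of probability $1-o(1)$, determined by the training set, and a decomposition $\phi_{\rm unif}=\phi^\circ+\phi^\bullet$ such that a fresh patch $x\sim\mu_a$ satisfies

$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\frac{\phi^\circ(x)^2}{N^{1/d}r(x)}\Big]\le C,\qquad
\mathbb P(\phi^\bullet(x)\ne0)\le\frac CN,\qquad
\int\phi^\bullet d\mu_a=o_{\mathbb P}(1).
$$

The quantity $N^{1/d}r(x)$ is of order one. So the patch scores have the correct mean and essentially bounded variance, although they need not approximate the patch posterior pointwise. Averaging $P$ of them gives Theorem 3.2.

### 4.3 A Large Margin Forces Large Fluctuations

**Lemma 4.6.** For $n,P\ge2$, $\mathbb E\|\phi_{\rm ls}\|_{\mathcal H}^2\le CPn^{1+1/d}$.

Interpolating patch by patch through (4.1) would only give $(nP)^{1+1/d}$. The gain of $P^{1/d}$ says that a large margin classifier works at spatial resolution $n^{-1/d}$, however many patches there are.

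The next lemma shows that an accurate classifier must have a concentrated pooled score. It makes no moment assumption, so it also applies to scores with rare large spikes.

**Lemma 4.7.** For $\delta\in(0,1/20]$ there are $\varepsilon>0$ and $P_0$, depending only on $\delta$ and $A$, with the following property. Suppose that $P\ge P_0$, that $\phi$ is bounded and measurable, and that $\mathbb P(\tilde y\bar\phi(\mathbf x)<0)<\varepsilon$. Then for some $T\ge0$ and $a\in\{\pm1\}$,

$$
P\int\min\Big\{\frac{\phi^2}{(T+P)^2},1\Big\}d\mu\le\delta,\qquad
\mu_a^{\otimes P}\big(aP\bar\phi\ge T/2\big)\ge\frac12 .
$$

Finally, a function at resolution $n^{-1/d}$ with a concentrated pooled score cannot single out a constant fraction of the training images.

**Lemma 4.8.** Let $\mathbf x_i,\mathbf x_i'$, $i\le n'$, be independent images of class $a$, where $n'\ge\rho n/4$. Define

$$
\mathcal D_i(u)=P\big(\bar u(\mathbf x_i)-\bar u(\mathbf x_i')\big),\quad
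\hat\Lambda(u)=\frac1{n'}\sum_i\min\{|\mathcal D_i(u)|,1\},\quad
V(u)=P\int\min\{u^2,1\}d\mu_a .
$$

For $B,H\ge1$ and $0<\delta\le1$,

$$
\mathbb E\sup\big\{\hat\Lambda(u):\ \|u\|_{\mathcal H}^2\le Bn^{1+1/d}/P,\ V(u)\le2\delta\big\}\le C\big(\sqrt B\,H^{-1/(2d)}+\sqrt{H\delta}\big).
$$

A classifier that fits the noisy labels does single out the mislabeled images. Combining the three lemmas therefore gives Theorem 3.3.

## 5 Conclusion and Future Work

The patch-wise uniform margin turns a pooled CNN into an average of weak patch classifiers. Over a nonparametric class of problems, this makes overfitting benign where every nearly maximum margin classifier fails.

Our results concern wide networks with one BN layer, without mean subtraction, and patches that are independent given the class. We give no quantitative bound on the width or on $\epsilon_n$. For the unnormalized network, the width tends to infinity before the time, so we do not describe its eventual departure from the kernel regime. Overlapping patches and BN in the hidden layers remain to be treated. We also do not know whether the rate in Theorem 3.2 can be improved to an exponential one.

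## Appendix A. Additional Related Work

**Implicit bias.** Margin maximization is known, at the level of first-order optimality conditions, for homogeneous networks (Lyu and Li, 2020) and for broader classes (Kunin et al., 2023; Cai et al., 2025). These results do not compare test errors with and without BN. Step 1 of Appendix B.1 adapts the idea of Cao et al. (2023) of tracking the inner product with the uniform margin solution while the norm stays fixed.

**Benign overfitting.** Minimum norm and maximum margin interpolation can be benign when the noise has high effective dimension (Bartlett et al., 2020; Chatterji and Long, 2021), and so can CNN training (Cao et al., 2022). In fixed dimension, interpolation with Laplace, Sobolev and tangent kernels is inconsistent in squared loss (Rakhlin and Zhai, 2019; Buchholz, 2022; Haas et al., 2023). Mallinar et al. (2022) give evidence that its risk nevertheless stays bounded. Haas et al. also treat estimators of nearly minimal norm, and they restore consistency by adding a spike to the kernel. We keep the kernel unchanged, and our lower bound concerns zero-one loss uniformly in the input dimension.

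**Pooling and averaging.** Bietti (2022) and Misiakiewicz and Mei (2022) analyze pooled convolutional kernels. Madala et al. (2022) study classifiers trained directly on patches that inherit the image label. Wyner et al. (2017) propose self-averaging as an explanation for the success of interpolating ensembles. The head studied here, a $1\times1$ convolution followed by BN and global average pooling, is used by McDonnell (2018).

**Tools.** Bounds on interpolant norms through nearest neighbor distances appear in Rakhlin and Zhai (2019). Fourier minorants for Gram matrices are classical (Wendland, 2005). Optimal quadrature rates for random points in Sobolev spaces were obtained by Krieg and Sonnleitner (2024). We prove the versions that we need.

## Appendix B. Proofs for the Implicit Bias

### B.1 Proof of Lemma 4.2

Constants in this proof may depend on the training set, $Z$ and $h_0$, but not on $\varepsilon,T,\delta,\eta$. Replacing $(h,\gamma)$ by $(-h,-\gamma)$ if necessary, assume $\sum_jY_jh_0(x_j)>0$.

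Regard $L$ as a function of $\gamma$ and of the vector $h\in\mathbb R^N$ of training scores. Let $\langle\cdot,\cdot\rangle_N$ be the inner product of $\|\cdot\|_N$, and put

$$
v=Y\odot h/\|h\|_N,\qquad w=v-\mathbf 1,\qquad M=\langle v,\mathbf 1\rangle_N=1-\tfrac12\|w\|_N^2 .
$$

Write $\bar v_i,\bar w_i$ for averages over image $i$, and let $\pi_i=-\ell'(\gamma\bar v_i)$. View $\pi$ as a vector in $\mathbb R^N$ that is constant on each image. Set $\bar\pi=\langle\pi,\mathbf 1\rangle_N$ and $\lambda=\langle\pi,v\rangle_N$. Then

$$
-\partial_\gamma L=\lambda,\qquad F:=-\nabla_hL=\frac{\gamma}{N\|h\|_N}\,Y\odot(\pi-\lambda v),\qquad h^\top F=0 .
$$

The network is locally Lipschitz in $\theta$, and backpropagation gives its gradient almost everywhere. On the ball of radius $R$ it therefore differs from its linearization by a $\delta$-Lipschitz function. While the iterates stay in this ball, we have for $x\in Z$

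$$
\begin{aligned}
\|\theta^{(t+1)}-\theta^{(t)}\|&\le C\eta\|F^{(t)}\|,\\
h^{(t+1)}(x)-h^{(t)}(x)&=\eta\sum_jk(x,x_j)F_j^{(t)}+O(\delta\eta\|F^{(t)}\|).
\end{aligned}\tag{B.1}
$$

**Step 1: the limiting flow.** Consider $\dot h=GF$, $\dot\gamma=\lambda$, started from $(h_0,0)$. Since $h^\top F=0$, the flow conserves $Q(h)$. Hence $c_0\le\|h\|_N\le C_0$ for some positive constants. Since also $|\lambda|\le1$, the flow exists for all times $\tau$.

At $\tau=0$ we have $\dot\gamma=M/2>0$, so $L<\log2$ for $\tau>0$. Jensen's inequality gives $\ell(\gamma M)\le L$. Thus $\gamma$ and $M$ stay positive, and $\gamma\ge\gamma M\ge c$ for $\tau\ge1$.

Because $\pi_i$ decreases with $\bar v_i$, Chebyshev's sum inequality gives $\lambda\le\bar\pi M$. Let $U=\sqrt{Q(h)Q(Y)}-Y^\top G^{-1}h$. Then

$$
-\dot U=Y^\top F=\frac{\gamma(\bar\pi-\lambda M)}{\|h\|_N}\ge\frac{\gamma\bar\pi(1-M^2)}{C_0}\ge c\gamma\bar\pi\|w\|_N^2 .
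$$

Up to a constant factor, $U$ is the squared distance between $h$ and $Y$ after both are normalized in the norm $\sqrt Q$. By equivalence of norms, $U\asymp\|w\|_N^2$. With $\varsigma(\tau)=\int_0^\tau\gamma\bar\pi$, we obtain $\|w\|_N\le Ce^{-c\varsigma}$. Moreover $|\lambda|\le\sqrt n\,\bar\pi$, so $\gamma^2\le C\varsigma$.

If $\varsigma$ were bounded, then $\gamma$ would be bounded and $\gamma\bar\pi$ would be bounded below for $\tau\ge1$, a contradiction. Hence $\varsigma\to\infty$ and $\gamma\|w\|_N\to0$. It follows that $\dot\gamma=(1+o(1))|\ell'(\gamma)|$. Therefore, along the flow,

$$
\gamma\to\infty,\qquad \Psi(h,\gamma):=\frac{L(h,\gamma)}{\ell(\gamma)}-1\to0 . \tag{B.2}
$$

**Step 2: a gradient inequality.** Let $\Gamma$ be a large constant, and suppose that $\gamma\ge\Gamma$ and $\Psi\le1$. Then $\ell(\gamma\bar v_i)\le2n\ell(\gamma)$, which gives $\gamma\bar w_i\ge-\log(4n)$. Since $\sum_i\bar w_i\le0$, we get $\gamma|\bar w_i|\le B_0:=n\log(4n)$. We work in the slightly larger region

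$$
\Omega=\{\gamma\ge\Gamma,\ \ c_0/2\le\|h\|_N\le2C_0,\ \ \max_i\gamma|\bar w_i|\le B_0+1\}.
$$

Write $\Psi=n^{-1}\sum_i\chi(\bar w_i)$, where $\chi(z)=\ell(\gamma+\gamma z)/\ell(\gamma)-1$. Within distance $B_0+1$ of $\gamma$, the functions $\ell,-\ell',\ell''$ are of order $e^{-\gamma}$, and $\ell'''=O(e^{-\gamma})$. Hence $\chi(0)=\partial_\gamma\chi(0)=0$ and

$$
-\chi'\asymp\gamma,\qquad \chi''\asymp\gamma^2,\qquad|\partial_\gamma\chi'|\le C\gamma,\qquad|\partial_\gamma\chi''|\le C\gamma^2 .
$$

We expand at $z=0$ and use $n^{-1}\sum_i\bar w_i=-\|w\|_N^2/2$. On $\Omega$ this gives

$$
\begin{gathered}
\Psi\asymp\gamma\|w\|_N^2+\frac{\gamma^2}n\sum_i\bar w_i^2,\qquad|\partial_\gamma\Psi|\le C\Psi,\\
\|\nabla_h\Psi\|\le C\gamma,\qquad\|\nabla^2_h\Psi\|\le C\gamma^2,\qquad\lambda\asymp\ell(\gamma).
\end{gathered}\tag{B.3}
$$

By convexity of $\ell$, and since $\lambda\langle v,w\rangle_N=\lambda(1-M)\ge0$,

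$$
\ell(\gamma)\Psi\le-\gamma\langle\pi,w\rangle_N\le-\gamma\langle\pi-\lambda v,w\rangle_N\le C\|F\|\,\|w\|_N .
$$

Now $F=-\ell(\gamma)\nabla_h\Psi$ and $\|w\|_N^2\le C\Psi/\gamma$. Therefore

$$\|\nabla_h\Psi\|^2\ge c\gamma\Psi. \tag{B.4}$$

Consider one gradient step satisfying (B.1), from a point with $\gamma\ge\Gamma$, $\Psi\le1$ and $3c_0/4\le\|h\|_N\le3C_0/2$. Update $h$ first and $\gamma$ second. Each update changes $\gamma\bar w_i$ by $O(\eta)$, so both segments lie in $\Omega$ when $\eta$ is small.

Since $G\succ0$ and $\gamma^2\ell(\gamma)$ is bounded, the first update lowers $\Psi$ by at least $c\eta\ell(\gamma)\|\nabla_h\Psi\|^2$ when $\delta$ and $\eta$ are small. By (B.3), the second raises it by at most $C\eta\ell(\gamma)\Psi$. For large $\Gamma$, (B.4) absorbs the increase:

$$
\Psi^{(t+1)}\le\Psi^{(t)}-c\eta\,\ell(\gamma^{(t)})\|\nabla_h\Psi^{(t)}\|^2 . \tag{B.5}
$$

Dividing the decrease by $2\sqrt{\Psi^{(t)}}$ and using (B.4) again gives

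$$
\eta\|F^{(t)}\|\le C\Big(\sqrt{\Psi^{(t)}}-\sqrt{\Psi^{(t+1)}}\Big). \tag{B.6}
$$

If $\Psi^{(t)}=0$, both sides of (B.6) vanish.

**Step 3: the whole trajectory.** We may assume that $\varepsilon$ is small. By (B.2), choose $T$ at which the flow has $\gamma>\Gamma+1$ and $\Psi<\varepsilon^2/2$. Let $S=2+\int_0^T\|F\|d\tau$ and $R=C(S+1)$, with $C$ from (B.1). As long as $\sum_t\eta\|F^{(t)}\|\le S$ and $\eta$ is small, the next iterate lies in the ball, so (B.1) applies.

Up to $t_0=\lceil T/\eta\rceil$, the iteration is an Euler scheme for the flow with an $O(\delta)$ perturbation. The vector field is smooth near the compact trajectory. For small $\delta$ and $\eta$, the discrete Grönwall inequality gives

$$
\sum_{t<t_0}\eta\|F^{(t)}\|\le S-1,\quad\gamma^{(t_0)}\ge\Gamma,\quad\Psi^{(t_0)}\le\varepsilon^2,\quad\|h^{(t_0)}-h(T)\|\le\varepsilon .
$$

From $t_0$ on, we apply Step 2 inductively. The value $\gamma$ increases, $\Psi$ decreases, and (B.6) gives $\sum_{t\ge t_0}\eta\|F^{(t)}\|\le C\varepsilon\le1$. Thus $h^{(t)}$ stays within $C\varepsilon$ of $h(T)$ and $\theta^{(t)}$ stays in the ball. This closes the induction and shows that $\theta^{(t)}$ converges.

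By (B.3), $e^{\gamma^{(t+1)}}-e^{\gamma^{(t)}}\asymp\eta$, so $\gamma^{(t)}=\log(\eta t)+O(1)$ as $t\to\infty$. Also $\eta\ell(\gamma^{(t)})\gamma^{(t)}\asymp(\gamma^{(t+1)})^2-(\gamma^{(t)})^2$. Hence (B.4) and (B.5) give $\Psi^{(t)}=\exp(-\Omega((\gamma^{(t)})^2))$. Both rates in Theorem 2.1(1) follow.

Finally, take $\delta\le\varepsilon/S$. Summing (B.1) gives $h^{(t)}=h_0+I(h^{(t)}-h_0)+O(\varepsilon)$ on $Z$. For $t\ge t_0$ we have $\|w\|_N=O(\varepsilon)$ and $Q(h^{(t)})=Q(h_0)+O(\varepsilon)$. The training scores are therefore $\sqrt{Q(h_0)/Q(Y)}\,Y+O(\varepsilon)$. Dividing by $\|h^{(t)}\|_N$ gives $\phi^{(t)}=\phi_{\rm unif}+O(\varepsilon)$ on $Z$. Rescaling $\varepsilon$ completes the proof. ∎

### B.2 Proof of Theorem 2.1

The matrices $(\langle x_j,x_l\rangle^q)_{j,l}$ tend to the identity as $q\to\infty$. By (K1), the Gram matrix of $k_0$ is therefore positive definite. Hence $\sum_jY_jh_0(x_j)\ne0$ almost surely, and (2.1) is continuous in $h_0|_Z$ on this open set.

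Choose a compact subset of this set that contains $h(\theta^{(0)},\cdot)|_Z$ with probability at least $1-\varepsilon$ for all large $m$. Cover it by finitely many of the neighborhoods given by Lemma 4.2, shrunk so that (2.1) varies by at most $\varepsilon$ on each. By Lemma 4.1, the finitely many linearity conditions hold with probability tending to one.

Since $\varepsilon$ is arbitrary, this proves part 1. It also shows that the difference between $\phi^{(t)}$ and formula (2.1) evaluated at $h(\theta^{(0)},\cdot)$ tends to zero in probability on $Z$. Part 2 follows from (K1) and the continuous mapping theorem. ∎

## Appendix C. Proofs for Benign Overfitting With Batch Normalization

We condition on typical labels and take $n$ large. The training patches are then independent. For each $a$, at least $N/3$ of them have clean label $a$, and at least $N/5$ have both labels equal to $a$. We use the following distance estimates.

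**Lemma C.1.** Let $N\ge2$ points be independent, each with law $\mu_+$ or $\mu_-$. For every $x\in\mathcal X$ and $t>0$,

$$\mathbb P(r(x)\le t)\le2ANt^d,\qquad\mathbb P(r(x)>t)\le e^{-Nt^d/A^2}.$$

Consequently $\mathbb E(N^{1/d}r(x))^q\le C_q$ for every $q>-d$, and the same holds for $r_j$ conditionally on $x_j$. Moreover, $1/\min_jr_j=O_{\mathbb P}(N^{2/d})$, and $\sum_j1/r_j\le CN^{1+1/d}$ with probability $1-o(1)$.

### C.1 Proof of Lemma 4.4

Let $m_a=\int k_x\,d\mu_a(x)$, and write its projection onto the span of the training patches as $\sum_jc_jk_{x_j}$. Let $q$ be the residual of this projection. Then $\int Ib\,d\mu_a=\sum_jc_jb_j$ for all $b\in\mathbb R^N$.

**Step 1: quadrature bounds.** We claim that

$$
\mathbb E\|q\|_{\mathcal H}^2\le CN^{-1-1/d},\qquad\mathbb E\sum_jc_j^2r_j\le CN^{-1-1/d}. \tag{C.1}
$$

Let $q_M$ and $\sigma_M$ be the residual and the distance function for $M$ independent points from $\mu_a$. Put $E_M=\mathbb E\|q_M\|_{\mathcal H}^2$. Adding a point $x\sim\mu_a$ lowers $\|q_M\|_{\mathcal H}^2$ by $q_M(x)^2/\sigma_M(x)^2$. Also $\int q_M\,d\mu_a=\|q_M\|_{\mathcal H}^2$. The Cauchy–Schwarz inequality and Lemmas 4.3 and C.1 give

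$$
E_M^2\le\mathbb E\frac{q_M(x)^2}{\sigma_M(x)^2}\cdot\mathbb E\sigma_M(x)^2\le C(E_M-E_{M+1})M^{-1/d}.
$$

Thus $1/E_{M+1}-1/E_M\ge cM^{1/d}$, and $E_M\le CM^{-1-1/d}$. Further points only decrease the residual, so the first bound follows.

For the second bound, split the training patches into two sets, each containing at least $N/8$ patches of clean label $a$. Let $S$ be either set, with weights $c^S$ (zero outside $S$) and residual $q_S$. By Lemma 4.3,

$$
\sum_{j\notin S}c_j^2r_j\le C\sum_{j,l}(c_j-c_j^S)G_{jl}(c_l-c_l^S)\le C\|q_S\|_{\mathcal H}^2 .
$$

Adding the two inequalities and taking expectations proves (C.1).

**Step 2: deterministic functions.** For $u\in L^2(\mu)$, (C.1) and Lemma C.1 give

$$
\mathbb E\Big|\sum_jc_ju(x_j)\Big|\le\Big(\mathbb E\sum_jc_j^2r_j\Big)^{1/2}\Big(\mathbb E\sum_j\frac{u(x_j)^2}{r_j}\Big)^{1/2}\le C\|u\|_{L^2(\mu)} . \tag{C.2}
$$

For $u\in\mathcal H$, we have $\int u\,d\mu_a-\sum_jc_ju(x_j)=\langle u,q\rangle_{\mathcal H}=o_{\mathbb P}(1)$. Since $\mathcal H$ is dense in $L^2(\mu)$, (C.2) extends this convergence to every fixed $u\in L^2(\mu)$.

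Let $p_{a'b}$ be the empirical frequency of $(\tilde y_i,y_i)=(a',b)$, and set

$$
\hat u=\frac{\sum_{a',b}b\,p_{a'b}(1+a'\zeta)}{\sum_{a',b}p_{a'b}(1+a'\zeta)} .
$$

For typical labels, $\hat u\to(1-2\rho)\zeta$ uniformly. Since $\int\zeta\,d\mu_a=a\Delta$, another use of (C.2) gives $\sum_jc_j\hat u(x_j)=as+o_{\mathbb P}(1)$.

**Step 3: the labels.** Put $\nu=(1-1/d)/2>0$. By (C.1) and Lemma C.1, $\sum_jc_j^2=O_{\mathbb P}(N^{-2\nu})$. Hence $\sum_jc_j^2\le N^{-\nu}$ with probability $1-o(1)$.

Consider an auxiliary sample of $N$ independent labeled patches, each obtained by drawing $(a',b)$ from $(p_{a'b})$ and then a patch from $\mu_{a'}$. Up to order, our sample has the law of this one conditioned on its four label counts being exactly $Np_{a'b}$. That event has probability at least $(N+1)^{-4}$ (Cover and Thomas, 2006, Theorem 11.1.4).

In the auxiliary sample, the $Y_j$ are independent given the patches, with means $\hat u(x_j)$. Hoeffding's inequality therefore shows that in our sample

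$$
\mathbb P\Big(\Big|\sum_jc_j(Y_j-\hat u(x_j))\Big|>\varepsilon,\ \sum_jc_j^2\le N^{-\nu}\Big)\le2(N+1)^4e^{-\varepsilon^2N^\nu/2}=o(1).
$$

Together with Step 2, this proves $\int IY\,d\mu_a=as+o_{\mathbb P}(1)$.

**Step 4: the initialization.** Let $X=\int(h_0-Ih_0)\,d\mu_a$. By Lemmas 4.3 and C.1, $Q(Y)=O_{\mathbb P}(N^{1+1/d})$. It remains to prove

$$N^{1+1/d}X^2/Q(h_0)=o_{\mathbb P}(1). \tag{C.3}$$

Realize the patches of the two classes as initial segments of two infinite independent sequences. As both segments grow, $Q(h_0)$ increases to a limit $Q_\infty\in(0,\infty]$.

Given the patches, $X$ is a centered Gaussian. Its variance is at most $\|q\|_{\mathcal H}^2$, because $k_0\preceq k$. By (C.1), the numerator in (C.3) is $O_{\mathbb P}(1)$. This proves (C.3) on the event $\{Q_\infty=\infty\}$.

On the event $\{Q_\infty<\infty\}$, the successive interpolants of $h_0$ have orthogonal increments and bounded norms, so they converge in $\mathcal H$. Their limit agrees with $h_0$ on a dense subset of $\mathcal X$, and hence everywhere on $\mathcal X$. Therefore

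$$X^2=\langle h_0-Ih_0,q\rangle_{\mathcal H}^2\le(Q_\infty-Q(h_0))\,\|q\|_{\mathcal H}^2,$$

and (C.3) again follows from (C.1). ∎

### C.2 Proof of Lemma 4.5

Let $\mathcal E=\{Q(Y)\le CN^{1+1/d}\}$. By Lemmas 4.3 and C.1, it has probability $1-o(1)$.

Add $x\sim\mu_a$ to the training patches with label $a$. It is exchangeable with at least $N/5$ of them. Apply both inequalities of (4.1) to the enlarged sample and take expectations. This gives

$$\mathbb E\frac{(IY(x)-a)^2}{r(x)}\le\frac CN\cdot N^{1+1/d}.$$

Since $\mathbb E[1/r(x)]\le CN^{1/d}$, we obtain

$$\mathbb E\frac{IY(x)^2}{N^{1/d}r(x)}\le C. \tag{C.4}$$

Next define

$$\xi(x)=\frac{(h_0-Ih_0)(x)^2}{\sigma(x)^2Q(h_0)} .$$

Adding $x$ multiplies $Q(h_0)$ by $1+\xi(x)$. Apply the first inequality of (4.1) to the values of $h_0$ on the enlarged sample, and divide by the enlarged $Q$. The terms sum to at most $C$, and the term of $x$ is $\xi/(1+\xi)$. By exchangeability,

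$$\mathbb E\min\{\xi(x),1\}\le C/N. \tag{C.5}$$

Let $\mathcal R$ be the second term of (2.1), so that $\mathcal R^2=Q(Y)\sigma^2\xi$. Put $\phi^\bullet=\mathcal R\mathbf 1\{\xi>1\}$ and $\phi^\circ=\phi_{\rm unif}-\phi^\bullet$. On $\mathcal E$,

$$\mathcal R(x)^2\mathbf 1\{\xi(x)\le1\}\le CN^{1+1/d}r(x)\min\{\xi(x),1\}.$$

The first two claims now follow from (C.4) and (C.5).

Given all the patches, $(h_0-Ih_0)(x)$ is a centered Gaussian with variance at most $\sigma(x)^2\le Cr(x)$. Hölder's inequality with exponents $4$ and $4/3$ gives

$$\mathbb E\big[|(h_0-Ih_0)(x)|\mathbf 1\{\xi(x)>1\}\big]\le CN^{-1/(2d)-3/4}.$$

Also $1/Q(h_0)\le k(x_1,x_1)/h_0(x_1)^2=O_{\mathbb P}(1)$. Hence $\int|\phi^\bullet|\,d\mu_a=O_{\mathbb P}(N^{-1/4})$. ∎

### C.3 Proof of Theorem 3.2

Almost surely the training patches satisfy the hypothesis of Theorem 2.1. Fix them and the test image, and apply the portmanteau theorem to the closed event $\{\tilde y\bar\phi(\mathbf x)\le0\}$. The reverse Fatou lemma then gives the first inequality.

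For the second inequality, the labels are typical with probability $1-o(1)$. Condition on such labels and on the test class $a$. Write $\tilde r=N^{1/d}r$ and $H=(4A^2\log P)^{1/d}$, so that $\mathbb P(\tilde r(x)>H)\le P^{-4}$. Decompose

$$\phi_{\rm unif}=\phi_1+\phi_2+\phi^\bullet,\qquad\phi_1=\phi^\circ\mathbf 1\{\tilde r\le H\},\quad\phi_2=\phi^\circ\mathbf 1\{\tilde r>H\}.$$

By Lemmas 4.5 and C.1 and the Cauchy–Schwarz inequality,

$$
\mathbb E[\mathbf 1_{\mathcal E}\phi_1(x)^2]\le CH,\qquad
\mathbb E[\mathbf 1_{\mathcal E}|\phi_2(x)|]\le C\big(\mathbb E[\tilde r\mathbf 1\{\tilde r>H\}]\big)^{1/2}\le C/P .
$$

Given the training set and $h_0$, the test patches are independent. We bound the probability that each of the three pooled scores differs from its $\mu_a$-mean by at least $s/4$.

- For $\phi_1$, Chebyshev's inequality gives $CH/(s^2P)+o(1)$.
- For $\phi_2$, Markov's inequality gives $C/(sP)+o(1)$.
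- For $\phi^\bullet$, all $P$ scores vanish except with probability $CP/N=C/n$, and the mean is $o_{\mathbb P}(1)$. This gives $o(1)$.

By Lemma 4.4, the sum of the three means is within $s/4$ of $as$ with probability $1-o(1)$. Outside these exceptional events, $a\bar\phi_{\rm unif}(\mathbf x)>0$. Adding their probabilities proves the theorem. ∎

## Appendix D. Proofs for Harmful Overfitting Without Batch Normalization

Constants in this appendix may also depend on $\rho$ and $\mu_\pm$. They never depend on $n$ or $P$.

**Lemma D.1.** There are continuous positive semidefinite kernels $\omega_t$, $0<t\le1$, with $\omega_t(x,x)=1$ and $\omega_t(x,x')=0$ for $\|x-x'\|\ge t$, such that

$$k\succeq ct\,\omega_t,\qquad k\succeq c\int_0^1\omega_t\,dt .$$

### D.1 Proof of Lemma 4.6

Let $K_{ii'}=P^{-2}\sum_{p,p'}k(x_i^{(p)},x_{i'}^{(p')})$, so that $\|\phi_{\rm ls}\|_{\mathcal H}^2=y^\top K^{-1}y$. Given the images and the clean labels, the variables $y_i-(1-2\rho)\tilde y_i$ are independent and centered, with variance at most one. Hence

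$$\mathbb E\|\phi_{\rm ls}\|_{\mathcal H}^2\le\mathbb E\operatorname{tr}K^{-1}+\mathbb E\,\tilde y^\top K^{-1}\tilde y .$$

We bound both terms conditionally on the clean labels.

**The trace.** Fix $t\le1$. Let $\Phi$ be the unit-norm feature map of $\omega_t$, and let $\Sigma_a=\int\Phi\otimes\Phi\,d\mu_a$. Then $\operatorname{tr}\Sigma_a=1$. The nonzero spectrum of $\Sigma_a$ is that of the integral operator of $\omega_t$ on $L^2(\mu_a)$, so Schur's test gives $\|\Sigma_a\|\le2At^d$.

Let $\Pi$ project onto the orthogonal complement of the two vectors $\int\Phi\,d\mu_\pm$, and put $\omega'(x,x')=\langle\Pi\Phi(x),\Pi\Phi(x')\rangle$. Then $\omega'\preceq\omega_t$, and $\omega'$ has mean zero in each argument under both $\mu_+$ and $\mu_-$. For independent $x\sim\mu_a$ and $x'\sim\mu_b$,

$$
\begin{gathered}
\mathbb E\,\omega'(x,x')^2=\operatorname{tr}(\Pi\Sigma_a\Pi\Sigma_b)\le2At^d,\\
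\mathbb E(1-\omega'(x,x))^2\le\operatorname{tr}((\mathrm{Id}-\Pi)\Sigma_a)\le4At^d .
\end{gathered}
$$

Define $K'_{ii'}=P^{-1}\sum_{p,p'}\omega'(x_i^{(p)},x_{i'}^{(p')})$. The terms that involve two different patches are centered, and they are uncorrelated unless they involve the same pair. The remaining terms contribute $P^{-1}\sum_p\omega'(x_i^{(p)},x_i^{(p)})$ to the diagonal. Every entry of $K'-\mathrm{Id}$ therefore has second moment at most $Ct^d$.

At most $4\|K'-\mathrm{Id}\|_F^2$ eigenvalues of $K'$ lie below $1/2$. Since $K\succeq(ct/P)K'$, the expected number of eigenvalues of $K$ below $ct/(2P)$ is at most $Cn^2t^d$. Integrating this bound with $u=1/t$ gives

$$
\mathbb E\operatorname{tr}K^{-1}\le\frac{2P}c\Big(n\cdot n^{1/d}+\int_{n^{1/d}}^\infty Cn^2u^{-d}\,du\Big)\le CPn^{1+1/d}.
$$

**The clean labels.** The measures $\mu_\pm$ are linearly independent and $\mathcal H$ is dense in $C(\mathcal X)$. So there is a fixed $\phi_0\in\mathcal H$ with $\int\phi_0\,d\mu_a=a$ for both $a$. Give every patch $x_j$ of image $i$ the value $b_j=\tilde y_i-\bar\phi_0(\mathbf x_i)$. Then $\phi_0+Ib$ has pooled values $\tilde y_i$. By (4.1),

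$$\tilde y^\top K^{-1}\tilde y\le2\|\phi_0\|_{\mathcal H}^2+C\sum_jb_j^2/r_j .$$

Each $b_j$ is an average of $P$ bounded, centered, independent variables. Thus $b_j^2$ has $L^q$ norm at most $C_q/P$ for every finite $q$. By Lemma C.1, $1/r_j$ has $L^{(1+d)/2}$ norm at most $CN^{1/d}$. Hölder's inequality bounds the expected sum by $CN^{1+1/d}/P\le CPn^{1+1/d}$. ∎

### D.2 Proof of Lemma 4.7

Write $S=P\bar\phi(\mathbf x)$. If $P\mu(\phi\ne0)\le\delta$, take $T=0$. In this case $S=0$ with probability at least $1-2\delta$ in either class.

Otherwise, by continuity there is $T>0$ such that $\psi=\max\{-1,\min\{\phi/T,1\}\}$ satisfies $P\int\psi^2d\mu=\delta$. The first conclusion holds for this $T$. In either class, some patch has $|\phi|>T$ with probability at most $2\delta$, and $\sum_p\psi(x^{(p)})$ has variance at most $2\delta$. If $aP\int\psi\,d\mu_a\ge1$ for some $a$, then Chebyshev's inequality gives $aS\ge T/2$ with probability at least $1-10\delta\ge1/2$, as required.

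It remains to show that the error is bounded below when $aP\int\psi\,d\mu_a<1$ for both $a$. Choose $a$ such that $\psi_*=[-a\psi]_+$ satisfies $P\int\psi_*^2d\mu\ge\delta/2$. Put $\lambda=1024A^2/\delta$ and $P_0=2\lambda^2\delta$. Define the tilted probability measure

$$d\nu=\frac{1+\lambda\psi_*}{z}\,d\mu_a,\qquad1\le z\le1+\lambda\sqrt{2\delta/P}\le2 .$$

Under $\nu^{\otimes P}$, the variable $X=-a\sum_p\psi(x^{(p)})$ satisfies

$$
\mathbb EX\ge\frac12\Big(\frac{\lambda\delta}{2A}-1\Big)\ge\frac{\lambda\delta}{8A},\qquad\operatorname{Var}X\le2\delta(1+\lambda)\le4\lambda\delta .
$$

So $X>0$ with probability at least $3/4$. On the set $\{a\phi>T\}$ we have $\nu\le\mu_a$, so some patch falls there with probability at most $2\delta\le1/4$. If none does, then $-aS\ge TX$. Hence $\nu^{\otimes P}(aS<0)\ge1/2$.

Finally, $\int(d\nu/d\mu_a)^2d\mu_a\le1+2\lambda^2\delta/P$. The Cauchy–Schwarz inequality gives $\mu_a^{\otimes P}(aS<0)\ge e^{-2\lambda^2\delta}/4$. This contradicts the hypothesis when $\varepsilon=e^{-2\lambda^2\delta}/8$. ∎

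### D.3 Proof of Lemma 4.8

Take a maximal $(Hn)^{-1/d}$-separated subset of $\mathcal X$. Its Voronoi cells partition $\mathcal X$ into $M\le CHn$ sets of positive measure and diameter at most $2(Hn)^{-1/d}$. In each cell $E$, draw a point from $\mu_a(\cdot\mid E)$, independently of the images. Let $z(x)$ be the point drawn in the cell of $x$, and put $u^z=u\circ z$. Then $\mathbb E_zV(u^z)=V(u)$.

Let $\Lambda(u)=\mathbb E\hat\Lambda(u)$. Splitting $u$ according to whether $|u|\le1$ gives

$$\Lambda(u)\le\sqrt{2V(u)}+2V(u). \tag{D.1}$$

Both $\Lambda$ and $\hat\Lambda$ are even and subadditive. For $u$ in the ball $\|u\|_{\mathcal H}^2\le R^2:=Bn^{1+1/d}/P$, we therefore have

$$
\hat\Lambda(u)\le\hat\Lambda(u^z)+\Lambda(u)+\Lambda(u^z)+U_z,\qquad U_z=\sup_{\|u\|_{\mathcal H}\le R}(\hat\Lambda-\Lambda)(u-u^z). \tag{D.2}
$$

**The remainder.** For fixed $z$, the functional $u\mapsto\mathcal D_i(u-u^z)$ is represented in $\mathcal H$ by a sum of $P$ independent centered vectors. Each has squared norm at most $C(Hn)^{-1/d}$, since $\|k_x-k_{z(x)}\|_{\mathcal H}^2\le C\|x-z(x)\|$. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991) give

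$$\mathbb EU_z\le CR\sqrt{P(Hn)^{-1/d}/n'}\le C\sqrt B\,H^{-1/(2d)}. \tag{D.3}$$

**Functions constant on cells.** Let $W$ be the supremum of $(n')^{-1}\sum_i|\mathcal D_i(u)|$ over such functions with $\|u\|_{L^2(\mu_a)}\le1$. They form the unit ball of an $M$-dimensional Hilbert space, on which $\mathbb E\mathcal D_i(u)^2\le2P$. Symmetrization and contraction give

$$\mathbb EW\le\sqrt{2P}+2\sqrt{2PM/n'}\le C\sqrt{PH}.$$

Let $N_E$ count how many of the $2Pn'$ patches lie in cell $E$, and put

$$
W'=\frac1{n'}\Big(\sum_E\frac{(N_E-\mathbb EN_E)^2}{\mu_a(E)}\Big)^{1/2}.
$$

Then $\mathbb EW'\le\sqrt{2PM/n'}\le C\sqrt{PH}$.

Now let $u$ be constant on cells. The function $u\mathbf 1\{|u|\le1\}$ contributes at most $W\sqrt{V(u)/P}$ to $\hat\Lambda(u)$. The set $\{|u|>1\}$ has $\mu_a$-measure at most $V(u)/P$. By the Cauchy–Schwarz inequality, it contains at most $n'\big(2V(u)+W'\sqrt{V(u)/P}\big)$ patches. Therefore

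$$\hat\Lambda(u)\le2V(u)+(W+W')\sqrt{V(u)/P}. \tag{D.4}$$

Insert (D.1) and (D.4) into (D.2), and average over $z$ using Jensen's inequality. Every $u$ in the ball with $V(u)\le2\delta$ satisfies

$$\hat\Lambda(u)\le C\sqrt\delta+(W+W')\sqrt{2\delta/P}+\mathbb E_zU_z .$$

The right side does not depend on $u$. Taking its expectation and using (D.3) proves the lemma. ∎

### D.4 Proof of Theorem 3.3

By Lemma 4.6 and Markov's inequality, there is $B\ge1$ such that $\kappa^2\|\phi_{\rm ls}\|_{\mathcal H}^2\le BPn^{1+1/d}$ with probability at least $1-\beta/3$. Let $\mathcal I_a=\{i:\tilde y_i=a,\ y_i=-a\}$. For large $n$, both sets have at least $\rho n/4$ elements with probability at least $1-\beta/3$. Condition on such labels.

Pair each image in $\mathcal I_a$ with a fresh image $\mathbf x_i'$ of class $a$, and let $\Xi_a$ be the corresponding supremum in Lemma 4.8. Choose $H$ large and then $\delta\le1/20$ small, so that $\mathbb E(\Xi_++\Xi_-)\le\beta/12$. Take $\varepsilon$ and $P_0$ from Lemma 4.7. None of these choices depends on $n$ or $P$. Let $P\ge P_0$.

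Let $\mathcal B$ be the event that some $\phi$ satisfies

$$\min_iy_i\bar\phi(\mathbf x_i)\ge1,\qquad\|\phi\|_{\mathcal H}^2\le BPn^{1+1/d},\qquad\mathbb P(\tilde y\bar\phi(\mathbf x)<0)<\varepsilon .$$

On $\mathcal B$, Lemma 4.7 supplies $T$ and $a$. Since $\mu_a\le2\mu$, the function $u=\phi/(T+P)$ is admissible in the supremum $\Xi_a$.

For $i\in\mathcal I_a$ we have $aP\bar\phi(\mathbf x_i)\le-P$. The fresh image satisfies $aP\bar\phi(\mathbf x'_i)\ge T/2$ with probability at least $1/2$, and in that case $|\mathcal D_i(u)|\ge1/2$. Hence $\mathbb E[\Xi_++\Xi_-\mid\text{training set}]\ge1/4$ on $\mathcal B$. It follows that $\mathbb P(\mathcal B)\le\beta/3$, which proves the theorem with $c=\varepsilon$. ∎

### D.5 Proof of Corollary 3.4

Fix the training set and a test image. During a fixed number $t$ of steps the parameters move a bounded distance, because $|\ell'|\le1$. By Lemma 4.1 and (K1), as $m\to\infty$ the scores converge in law to those of kernel gradient descent started at $h_0$.

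That iteration has the form $h_0+u_t$, where $u_t$ lies in the span of the $n$ pooled features $P^{-1}\sum_pk_{x_i^{(p)}}$. These features are linearly independent, so some $u_*$ in their span has the same pooled training values as $h_0$. Then $u_*+u_t$ is gradient descent for linear logistic regression on separable data.

Soudry et al. (2018, Theorem 3) show that such iterates, divided by $\log t$, converge to the hard margin solution from every starting point. Their step size condition reads $\eta<8n/\lambda_{\max}(K)$ here, and it holds because $\lambda_{\max}(K)\le nk(x,x)$. Hence $(h_0+u_t)/\log t\to\phi_{\max}$ pointwise.

The portmanteau theorem for the open event $\{\tilde y\bar\phi(\mathbf x)<0\}$ and Fatou's lemma now bound the iterated lower limit from below by $\mathbb E\,\mathbb P(\tilde y\bar\phi_{\max}(\mathbf x)<0)$. Theorem 3.3 with $\kappa=1$ and $\beta=1/2$ completes the proof. ∎

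## Appendix E. Proofs of Technical Lemmas

### E.1 Proof of Lemma 4.1

By (K1), it suffices to bound the change in the gradient at one patch $x$. Set $\alpha^0=x$, $q^{J+1}=1$, and

$$e^l=\sqrt{2/m}\,(W^{l+1})^\top q^{l+1},\qquad q^l=\mathbf 1\{z^l>0\}\odot e^l .$$

The gradients with respect to $b^l$ and $W^l$ are $q^l$ and $q^l(\alpha^{l-1})^\top$. At initialization, $\|W^l\|_{\rm op}=O_{\mathbb P}(\sqrt m)$, $\|\alpha^l\|\to1$ in probability, and $\|q^l\|=O_{\mathbb P}(1)$.

We first bound $\|e^l\|_\infty$ at initialization. Condition on $z^{l+1}$ and on all weights other than $W^{l+1}$. This fixes $q^{l+1}$. The vector $(W^{l+1})^\top q^{l+1}$ is then Gaussian, with mean $\alpha^l\langle z^{l+1},q^{l+1}\rangle/\|\alpha^l\|^2$ and covariance at most $\|q^{l+1}\|^2\mathrm{Id}$. The biases vanish, so $\langle z^{l+1},q^{l+1}\rangle=h(\theta^{(0)},x)=O_{\mathbb P}(1)$. Thus $\|e^l\|_\infty=O_{\mathbb P}(\sqrt{\log m/m})$.

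Uniformly over the ball of radius $R$, forward induction shows that $z^l$ changes by $O_{\mathbb P}(1)$ and $\alpha^l$ by $O_{\mathbb P}(m^{-1/2})$ in Euclidean norm. A coordinate of $z^l$ can change sign only if it starts within $m^{-1/3}$ of zero or moves by at least $m^{-1/3}$. There are $O_{\mathbb P}(m^{2/3})$ coordinates of each kind.

Sign changes therefore alter $q^l$ by $O_{\mathbb P}(m^{-1/6}\sqrt{\log m})$. The change in $e^l$ is at most $O_{\mathbb P}(1)$ times the change in $q^{l+1}$, plus $O_{\mathbb P}(m^{-1/2})$. Backward induction shows that every $q^l$ changes by $o_{\mathbb P}(1)$, and hence so does the gradient. ∎

### E.2 Proof of Lemma D.1

Let $\omega$ be the self-convolution of a smooth even bump supported in the ball of radius $1/2$ in $\mathbb R^D$, normalized so that $\omega(0)=1$. Put $\omega_t(x,x')=\omega((x-x')/t)$. The Fourier transform $\hat\omega$ is nonnegative and rapidly decreasing. Hence

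$$
t^{D+1}\hat\omega(t\xi)\le C(1+\|\xi\|)^{-D-1},\qquad\int_0^1t^D\hat\omega(t\xi)\,dt\le C(1+\|\xi\|)^{-D-1}.
$$

The Fourier transform of $e^{-\|x\|}$ is a positive multiple of $(1+\|\xi\|^2)^{-(D+1)/2}$. Bochner's theorem and (K2) give both inequalities. ∎

### E.3 Proof of Lemma 4.3

Approximating $k_x$ by the feature of the nearest training patch gives $\sigma(x)^2\le Cr(x)$.

If $r_j\ge t$, then row $j$ of the Gram matrix of $\omega_t$ is the $j$-th unit vector. That matrix is therefore at least $\operatorname{diag}(\mathbf 1\{r_j\ge t\})$. Integrating over $t$ and using Lemma D.1 and $r_j\le2$ gives $G\succeq c\operatorname{diag}(r_j)$. Inverting this inequality gives the second bound in (4.1).

Let $\alpha=G^{-1}b$. Block inversion gives $\sigma_j^2=1/(G^{-1})_{jj}$ and $e_j=\alpha_j\sigma_j^2$. Hence

$$\sum_je_j^2/\sigma_j^2=\sum_j\alpha_j^2\sigma_j^2\le C\sum_j\alpha_j^2r_j\le C\alpha^\top G\alpha=C\,Q(b).\qquad∎$$

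### E.4 Proof of Lemma C.1

The densities of $\mu_\pm$ with respect to $\mu$ lie in $[1/A,2]$. A union bound gives the first tail estimate, and independence gives the second. The moment bounds follow by integration. A union bound over pairs gives the bound on $\min_jr_j$.

For the last claim, put $t=N^{-1/d}$ and

$$w_{jl}=\frac{t}{\|x_j-x_l\|}\mathbf 1\{\|x_j-x_l\|\le t\}.$$

Then $t/r_j\le1+\sum_{l\ne j}w_{jl}$. Since $d>1$, the sum of the terms $w_{jl}$ that exceed $N^{1/4}$ has expectation $O(N^{1-(d-1)/4})=o(N)$.

The remaining terms are at most $N^{1/4}$, and each has conditional mean at most $C/N$ given either of its two points. Their sum has mean $O(N)$ and variance $O(N^{5/4})$. Markov's and Chebyshev's inequalities give $\sum_jt/r_j\le CN$ with probability $1-o(1)$. ∎
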